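\documentclass{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=3cm]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand*{\C}{\mathbb{C}}
\newcommand*{\Z}{\mathbb{Z}}
\newcommand*{\cM}{\mathcal{M}}
\newcommand*{\cK}{\mathcal{K}}
\newcommand*{\ee}{\mathrm{e}}
\newcommand*{\ii}{\mathrm{i}}
\newcommand*{\di}{\mathrm{d}}
\newcommand*{\id}{\mathrm{id}}
\newcommand*{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\poly}{poly}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\norm}[1]{\lVert#1\rVert}
\allowdisplaybreaks

\begin{document}

\title{Entropy of quantum hidden Markov processes\\ with bounded memory in quantum polynomial time}
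\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The entropy rate of a hidden Markov process is given by a Lyapunov exponent and can be estimated by multiplying random matrices. This method is not available when the outputs are quantum systems. We give a quantum algorithm that estimates the von Neumann entropy of $n$ outputs up to an additive error $\eps$ in time $n^{O(\log d)}\poly(q,1/\eps)$, where $d$ and $q$ are the dimensions of the memory and of one output. For bounded $d$ this is polynomial, with no assumption on mixing, positivity or condition numbers, and it yields the entropy rate of stationary and periodic processes. We also show that for $d=98$ and $q=4$ the problem is hard for the one clean qubit model. A classical polynomial-time algorithm would therefore estimate normalized traces of arbitrary quantum circuits. The main tool is an approximate polar decomposition of matrix product operators whose cost does not depend on the size of the singular values.
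\end{abstract}

\section{Introduction} \label{sec_intro}
Sources with a finite internal memory are a basic model in information theory and statistical physics. Their most important parameter is the amount of entropy they produce. Computing it has been studied since the work of Blackwell~\cite{blackwell}.

To be specific, let $R$ be a memory of dimension $d$ in a state $\omega$, and let $\cM_i : R \to A_i \otimes R$ be quantum channels with $\dim A_i=q$. The associated \emph{quantum hidden Markov process} emits the state
\begin{align} \label{eq_process}
\rho_n := \tr_R\, (\cM_n \circ \dots \circ \cM_1)(\omega) \qquad \text{on } A_1 \otimes \dots \otimes A_n \, .
\end{align}
Such states are also called finitely correlated states~\cite{FNW} or locally purified matrix product density operators. We say that the process has \emph{period} $p$ if $\cM_{i+p}=\cM_i$ for all $i$ and the memory is again in the state $\omega$ after $p$ steps. The stationary case is $p=1$. A periodic process has an \emph{entropy rate}
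\begin{align} \label{eq_rate}
\bar H := \lim_{n \to \infty} \frac{1}{n} H(\rho_n) \, , \qquad \text{where} \quad H(\rho):=-\tr \rho \log \rho \, .
\end{align}
The standard argument for the existence of the limit is recalled in Appendix~\ref{app_rate}.

If the outputs are classical, each eigenvalue of $\rho_n$ is a matrix element of a product of $n$ small matrices. The entropy rate is then minus a maximal Lyapunov exponent~\cite{HGG}, and it can be estimated by sampling the product. Sutter, Fawzi and Renner~\cite{SFR} discuss this link, and they also express Lyapunov exponents through the logarithm of operators of the form~\eqref{eq_process}. In both cases the operator is diagonal. This leaves the question whether $H(\rho_n)$ and $\bar H$ can still be computed efficiently when the outputs do not commute.

The difficulty is that the eigenbasis of $\rho_n$ is then unknown. Moreover, the relevant eigenvalues are in general exponentially small and spread over many orders of magnitude, so that general quantum algorithms for matrix functions need exponential time.

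\paragraph{Result.} We prove that for every process~\eqref{eq_process} a quantum computer can estimate $H(\rho_n)$ up to an additive error $\eps$ in time
\begin{align} \label{eq_time}
n^{O(\log d)} \poly(q,1/\eps) \, .
\end{align}
For bounded $d$ this is polynomial, and the entropy rate of a process with period $p$ can be estimated in time $\poly(p,q,1/\eps)$. If $d$ is part of the input, the time is quasi-polynomial. The precise statements are Corollaries~\ref{cor_entropy} and~\ref{cor_rate}. Both follow from Theorem~\ref{thm_main}, which implements a regularized polar decomposition of an arbitrary matrix product operator.

Theorem~\ref{thm_hard} is a converse. Already for $d=98$ and $q=4$, with $n$ or $p$ part of the input, both problems are hard for the one clean qubit model DQC1 at inverse polynomial precision. Hence they are solvable in quantum but not in classical polynomial time, unless normalized traces of quantum circuits can be estimated classically. The exponents in~\eqref{eq_time} are large, and we make no claim about practical performance.

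\paragraph{Idea of the algorithm.} We halve the chain recursively and maintain for each interval an operator $P$ that dominates its state and has comparable trace. When two halves are joined, a differential equation restores the trace bound in time $O(\log d)$. There are $\log_2 n$ levels, so polynomial time requires that each level costs only a constant factor. Even a factor $\log n$ would be too much. Two observations make this possible. First, a numerically stable sequence of matrix additions and multiplications can be run on a quantum computer, however deeply it is nested. Second, the differential equation is stable if the logarithm is represented by its unitary group and errors are measured in a H\"older norm.

\paragraph{Structure.} Section~\ref{sec_prelim} fixes the notation and recalls matrix product operators and block encodings. Section~\ref{sec_main} states and proves the results and compares them with earlier work. Section~\ref{sec_examples} contains examples, including a decoder for trellis codes. Section~\ref{sec_connections} returns to Lyapunov exponents and lists open questions.

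\section{Preliminaries} \label{sec_prelim}
\subsection{Notation}
We write $[n]:=\{1,\dots,n\}$ and use the natural logarithm. The operator norm is $\norm{\cdot}$ and the Schatten norms are $\norm{\cdot}_p$. A contraction is an operator with $\norm{X}\leq 1$. Throughout, $n,d,q \geq 2$ and $0<\eps,\delta\leq 1/4$. The letter $C$ denotes an absolute constant that may change from line to line, and the constants in $O(\cdot)$ and $\poly(\cdot)$ are absolute too.

Channels and matrices are specified by their entries. We assume that $b$ bits of an entry can be read in time $\poly(b)$, and we allow arbitrary two-qubit gates. Rounding errors can then be made exponentially small and are ignored. Estimation algorithms succeed with probability at least $2/3$.

\subsection{Matrix product operators} \label{sec_mpo}
A \emph{matrix product operator} (MPO) with bond dimension $d$ is an operator on $(\C^q)^{\otimes n}$ of the form
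\begin{align} \label{eq_mpo}
W=\sum_{\alpha_1,\dots,\alpha_{n-1}} W_1^{\alpha_0\alpha_1}\otimes W_2^{\alpha_1\alpha_2}\otimes\dots\otimes W_n^{\alpha_{n-1}\alpha_n}\, ,
\end{align}
where $W_i^{\alpha\beta}\in\C^{q\times q}$, $\alpha_i\in[d_i]$, $d_i\leq d$ and $d_0=d_n=1$. It is in \emph{isometric form} if $\sum_\beta \tr W_i^{\alpha\beta}(W_i^{\alpha'\beta})^\dagger=\delta_{\alpha\alpha'}$ for all $i$. Then $\norm{W}_2=1$. Up to a scalar, every nonzero MPO can be brought into this form in polynomial time without increasing $d$~\cite{PVWC}.

View $W_i^{\alpha\beta}$ as a vector in $A_i\otimes E_i$, where $A_i$ carries the row index and $E_i$ the column index. The condition above says that $\ket{\alpha}\mapsto\sum_\beta W_i^{\alpha\beta}\otimes\ket{\beta}$ is an isometry. Tracing out $E_i$ gives a channel, and $WW^\dagger$ is of the form~\eqref{eq_process}. Conversely, given a process, take Stinespring dilations of the channels, add a purification of $\omega$ to $E_1$ and add the final memory to $E_n$. After padding with zeros, this writes $\rho_n=WW^\dagger$ with $W$ in isometric form, of bond dimension $d$ and local dimension at most $d^3q$.

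For an interval $I\subseteq[n]$ let $W_I^{\alpha\gamma}$ be the expression~\eqref{eq_mpo} restricted to $I$, with outer indices $\alpha$ and $\gamma$. We set
\begin{align}
\rho_I:=\sum_{\alpha,\gamma}W_I^{\alpha\gamma}(W_I^{\alpha\gamma})^\dagger \, , \qquad \text{so that} \quad \rho_{[n]}=WW^\dagger \, .
\end{align}

\begin{lemma} \label{lem_factor}
Let $W$ be in isometric form and let $I$ be the disjoint union of adjacent intervals $I'$ and $I''$. Then $\rho_I\leq d\,\rho_{I'}\otimes\rho_{I''}$. Moreover $\tr\rho_I\leq d$ for every interval $I$.
\end{lemma}
\begin{proof}
We have $W_I^{\alpha\gamma}=\sum_\beta W_{I'}^{\alpha\beta}\otimes W_{I''}^{\beta\gamma}$. Apply $(\sum_\beta X_\beta)(\sum_\beta X_\beta)^\dagger\leq d\sum_\beta X_\beta X_\beta^\dagger$ and sum over $\alpha$ and $\gamma$. All resulting terms occur in $\rho_{I'}\otimes\rho_{I''}$, and its other terms are positive. A composition of isometries is an isometry, so $\sum_\gamma\norm{W_I^{\alpha\gamma}}_2^2=1$ for each $\alpha$. This gives the trace bound.
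\end{proof}

\subsection{Block encodings}
A unitary circuit $B$ is an \emph{$(a,\delta)$-encoding} of $X$ if $\norm{X-a\bra{0}B\ket{0}}\leq\delta$, where $\ket{0}$ is the zero state of the ancilla qubits. We use the following known facts~\cite{GSLW}.
\begin{itemize}
\item[(B1)] Encodings can be multiplied and linearly combined with polynomial overhead. Normalizations multiply in a product, and $\sum_i z_iX_i$ has normalization $\sum_i|z_i|a_i$. A contraction on $\C^q$ has a $(1,0)$-encoding of size $\poly(q)$. Circuits that prepare unit vectors $u$ and $v$ give a $(1,0)$-encoding of $\ket{u}\bra{v}$.
\item[(B2)] Let $L$ have an $(a,0)$-encoding. Let $\cK$ be invariant under $L$ and $L^\dagger$, with $\norm{(L|_{\cK})^{-1}}\leq\kappa$. Then $\poly(a,\kappa,1/\delta)$ uses of the encoding give an $(O(\kappa),0)$-encoding of an operator that agrees on $\cK$ with $(L|_{\cK})^{-1}$ up to an error $\delta$.
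\item[(B3)] From $\poly(a,1/\delta)$ uses of an $(a,\delta)$-encoding of a contraction one obtains a $(1,O(\delta))$-encoding of it.
\end{itemize}
The last two are matrix inversion and uniform singular value amplification. The circuit in (B2) applies an odd polynomial to the singular values of $L^\dagger$, so the behavior of $L$ outside $\cK$ is irrelevant.

\section{Main results and proofs} \label{sec_main}
The main result provides both factors of a decomposition $W=P^{1/2}\cdot P^{-1/2}W$ that is close to the polar decomposition.

\begin{theorem} \label{thm_main}
Let $W$ be an MPO on $(\C^q)^{\otimes n}$ in isometric form with bond dimension $d$. For every $\eps$ there is a positive definite operator $P$ with
\begin{align} \label{eq_P}
WW^\dagger\leq P\, , \qquad \tr P\leq 1+\eps\, , \qquad \norm{\log P}\leq N:=n\big(\log q+\lceil\log(4d^3/\eps)\rceil\big)
\end{align}
and the following property. For all $\delta$ and $t\in[0,1]$, a classical algorithm constructs $(a,\delta)$-encodings of
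\begin{align}
P^{\ii t} \qquad \text{and} \qquad P^{-1/2}W \, ,
\end{align}
where the running time, the circuit size and $a$ are at most $n^{O(\log d)}\poly(q,1/\eps,1/\delta)$.
\end{theorem}
The proof is given in Sections~\ref{sec_programs} and~\ref{sec_pfMain}. We first derive the statements about entropy.

\begin{corollary} \label{cor_entropy}
Given $\omega$ and $\cM_1,\dots,\cM_n$, a quantum algorithm estimates $H(\rho_n)$ up to an additive error $\eps$ in time $n^{O(\log d)}\poly(q,1/\eps)$.
\end{corollary}
\begin{proof}
Write $\rho:=\rho_n=WW^\dagger$ as in Section~\ref{sec_mpo} and take $P$ from Theorem~\ref{thm_main}. The logarithm is operator monotone, and the relative entropy between $\rho$ and $P/\tr P$ is nonnegative. Hence~\eqref{eq_P} gives
\begin{align}
H(\rho)-\eps\leq-\tr\rho\log P\leq H(\rho)\, .
\end{align}
Let $t=(\eps/N^3)^{1/2}$. Since $|\sin x-x|\leq|x|^3/6$,
\begin{align}
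\big|t^{-1}\,\mathrm{Im}\tr\rho P^{\ii t}-\tr\rho\log P\big|\leq t^2N^3/6\leq\eps\, .
\end{align}
We prepare $\rho$ by running the channels and apply the Hadamard test to an $(a,\eps t)$-encoding of $P^{\ii t}$. After $O(a^2/(\eps t)^2)$ repetitions we know $\mathrm{Im}\tr\rho P^{\ii t}$ up to $2\eps t$, and hence $H(\rho)$ up to $4\eps$. It remains to rescale $\eps$.
\end{proof}

\begin{corollary} \label{cor_rate}
A quantum algorithm estimates the entropy rate of a process with period $p$ up to an additive error $\eps$ in time $(p\,\eps^{-1}\log d)^{O(\log d)}\poly(q)$.
\end{corollary}
\begin{proof}
For $n=p\lceil4\eps^{-1}\log d\rceil$ we have $|H(\rho_n)/n-\bar H|\leq\eps/2$ by Appendix~\ref{app_rate}. Now apply Corollary~\ref{cor_entropy}.
\end{proof}

The second result concerns classical algorithms. Estimating $2^{-m}\tr U$ to inverse polynomial precision, for a circuit $U$ on $m$ qubits, is complete for DQC1~\cite{KL,SJ}. No classical polynomial-time algorithm for it is known.

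\begin{theorem} \label{thm_hard}
Let $U$ be a circuit of $g$ two-qubit gates on $m$ qubits. In classical time $\poly(m,g,1/\eps)$ one can construct a list of processes with $d=98$, $q=4$ and a common length $n=\poly(m,g)$, and compute $2^{-m}\tr U$ up to an error $\eps$ from estimates of their entropies with additive error $\eps/(2n^3)$. The same holds for entropy rates of processes with period $n$, estimated with additive error $\eps/(2n^4)$.
\end{theorem}
The proof is given in Section~\ref{sec_pfHard}.

\begin{remark}[Stationary processes]
A process with period $n$ becomes stationary if we store the time modulo $n$ in the memory and start this counter uniformly at random. This does not change the entropy rate. Hence the entropy rate of stationary processes is also hard for DQC1 when $d$ is part of the input.
\end{remark}

\subsection{Stable matrix programs} \label{sec_programs}
Nesting (B1) multiplies the circuit size at each level, which is too expensive for us. We show that the relevant quantity is instead the factor by which errors are amplified.

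A \emph{program with tolerance $\eta\in(0,1)$} is a list of operators $X_1,\dots,X_m$ on $(\C^q)^{\otimes n}$, called lines. Each line has one of the following instructions and a \emph{cost} $c_j=c(X_j)$.
\begin{itemize}
\item[(P1)] $X_j$ is a given contraction on one site, and $c_j=1$.
\item[(P2)] $\norm{X_j-\sum_{i<j}z_iX_i}\leq\eta$ for given $z_i\in\C$, not all zero, and $c_j=1+\sum_i|z_i|c_i$.
\item[(P3)] $\norm{X_j-X_kX_l}\leq\eta$ for given $k,l<j$, and $c_j=1+b_kc_l+c_kb_l$.
\end{itemize}
Here each line that is used as a factor comes with a given number $b_k\geq1$ such that
\begin{align} \label{eq_b}
\norm{X_k}+\eta c_k\leq b_k\, .
\end{align}
By doubling the program we may assume that the adjoint of each line is available at the same cost. By repeating lines we may assume that $k\neq l$ in (P3).

\begin{lemma} \label{lem_program}
Consider a program with $m$ lines whose costs are at most $c$. From its instructions one can construct a $(\poly(m,c),2\eta c)$-encoding of any line in time $\poly(m,c,n,q,1/\eta)$.
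\end{lemma}
\begin{proof}
Let $\tilde X_j$ be the operators obtained by executing the instructions exactly. By induction, $\norm{\tilde X_j-X_j}\leq\eta c_j$ for every line, and thus $\norm{\tilde X_k}\leq b_k$ for every factor. We express $\tilde X_j$ through the inverse of a well-conditioned matrix.

Add control qubits $0,1,\dots,m$ and label their basis states by subsets of $\{0,\dots,m\}$. Let $\sigma_j$ flip qubit $j$. We define a subspace $\cK_j$ of the control space, vectors $u_j,v_j\in\cK_j$ and an operator $T_j$. In case (P1), $\cK_j$ is spanned by $\ket{\{j\}}$ and $\ket{\{j,0\}}$. Otherwise $\cK_j=\bigoplus_i\sigma_j\cK_i$, where $i$ runs over the lines used by instruction $j$. This sum is orthogonal, because $\cK_i$ is spanned by sets whose largest element is $i$. In the three cases we put
\begin{align*}
u_j&=\ket{\{j\}}\, , & v_j&=\ket{\{j,0\}}\, , & T_j&=\ket{v_j}\bra{u_j}\otimes X_j\, , \\
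u_j&=\sigma_j\sum_{i:z_i\neq0} z_i|z_i|^{-1/2}u_i\, , & v_j&=\sigma_j\sum_{i}|z_i|^{1/2}v_i\, , & T_j&=0\, , \\
u_j&=b_k^{1/2}\sigma_ju_l\, , & v_j&=b_l^{1/2}\sigma_jv_k\, , & T_j&=(b_kb_l)^{-1/2}\sigma_j\ket{u_k}\bra{v_l}\sigma_j\otimes\id\, .
\end{align*}
The rank-one operators in $T_j$ act on the qubits $0,\dots,j$, and $T_j$ acts as the identity on the higher control qubits. Let $L=\id-\sum_jT_j$.

For $i>j$ both $T_i$ and $T_i^\dagger$ vanish on $\cK_j\otimes(\C^q)^{\otimes n}$, and for $i<j$ they commute with $\sigma_j$. By induction this space is invariant under $L$ and $L^\dagger$, and $L$ has an inverse $G_j$ on it. Dropping $\sigma_j$ from the notation, the inverse in the three cases is
\begin{align} \label{eq_G}
G_j=\id+T_j\, , \qquad G_j=\bigoplus_iG_i\, , \qquad
G_j=\begin{pmatrix}G_l&0\\(b_kb_l)^{-1/2}G_k\ket{u_k}\bra{v_l}G_l&G_k\end{pmatrix} .
\end{align}
We claim that
\begin{align} \label{eq_witness}
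\bra{v_j}G_j\ket{u_j}=\tilde X_j\, , \qquad \norm{u_j}^2,\ \norm{v_j}^2\leq c_j\, , \qquad \norm{G_j\ket{u_j}}^2,\ \norm{\bra{v_j}G_j}^2\leq2c_j\, .
\end{align}
For (P1) and (P2) this is immediate from the definitions. For (P3) we have
\begin{align}
G_j\ket{u_j}=\begin{pmatrix}b_k^{1/2}G_l\ket{u_l}\\ b_l^{-1/2}G_k\ket{u_k}\tilde X_l\end{pmatrix}
\quad\text{and}\quad
\bra{v_j}G_j=\big(b_k^{-1/2}\tilde X_k\bra{v_l}G_l\, ,\ b_l^{1/2}\bra{v_k}G_k\big)\, .
\end{align}
Both have squared norm at most $2b_kc_l+2c_kb_l$, and~\eqref{eq_witness} follows. In particular the off-diagonal block in~\eqref{eq_G} has norm at most $2c$. Thus $\max_{i\leq j}\norm{G_i}$ grows by at most $2c$ per line, and $\norm{G_j}\leq2mc$.

The normalized vectors $u_j$ and $v_j$ can be prepared with $\poly(m)$ gates. Indeed, write $u_i=\sigma_i\sum_{i'}\theta_{ii'}u_{i'}$ for the lines of type (P2) and (P3). The norms $\norm{u_i}$ are computed classically from this recursion. Start with $\ket{\{j\}}$ and go through $i=j,j-1,\dots,1$. If qubit $i$ is set when its turn comes, all lower qubits are zero. Controlled on qubit $i$, we prepare on them the state proportional to $\sum_{i'}\theta_{ii'}\norm{u_{i'}}\,\ket{\{i'\}}$. At a line of type (P1) we do nothing. The circuit for $v_j$ is analogous, with a flip of qubit $0$ at the lines of type (P1).

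By (B1), $L$ has a $(1+mc,0)$-encoding of polynomial size. We apply (B2) with $\kappa=2mc$ and error $\eta$, and take the matrix element between $v_j$ and $u_j$. This encodes $\tilde X_j$ up to $\eta c$, and hence $X_j$ up to $2\eta c$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm_main}} \label{sec_pfMain}
We define $P$ by a recursion, discretize the differential equations that it satisfies, and bound the cost of the resulting program.

\subsubsection{Construction of $P$}
Halving $[n]$ repeatedly gives a binary tree of intervals of depth $\lceil\log_2n\rceil$. To each interval $I$ we assign an invertible operator $F_I$ on its sites such that $P_I:=F_IF_I^\dagger$ satisfies
\begin{align} \label{eq_invariant}
\rho_I\leq P_I \qquad \text{and} \qquad \tr P_I\leq2d\, .
\end{align}
For a single site we take $F_I=(\rho_I+\id/q)^{1/2}$. If $I$ has children $I'$ and $I''$, let
\begin{align} \label{eq_start}
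F(0):=\sqrt d\,F_{I'}\otimes F_{I''} \qquad \text{and} \qquad Z_0:=F(0)^{-1}\rho_I\,(F(0)^\dagger)^{-1}\, .
\end{align}
By Lemma~\ref{lem_factor} we have $0\leq Z_0\leq\id$. For $s\geq0$ define
\begin{align} \label{eq_F}
F(s):=F(0)\big(\ee^{-s}\id+(1-\ee^{-s})Z_0\big)^{1/2}\, .
\end{align}
Then $P(s):=F(s)F(s)^\dagger$ satisfies
\begin{align}
P(s)=\ee^{-s}P(0)+(1-\ee^{-s})\rho_I\geq\rho_I \qquad \text{and} \qquad \tr P(0)\leq4d^3\, .
\end{align}
We set $F_I:=F(s_I)$, where $s_I=\lceil\log(4d^2)\rceil$ for $I\neq[n]$ and $s_{[n]}=\lceil\log(4d^3/\eps)\rceil$. This gives~\eqref{eq_invariant}. The operator $P:=P_{[n]}$ has the first two properties in~\eqref{eq_P}.

The eigenvalues of $P(s)$ are at most $4d^3$. Since $P(s)\geq\ee^{-s}P_{I'}\otimes P_{I''}$ and there are $n-1$ inner nodes, they are at least $q^{-n}\ee^{-(n-1)s_{[n]}}$. Hence $\norm{\log P(s)}\leq N$ for every $I$ and all $s\in[0,s_I]$.

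\subsubsection{The differential equations}
Fix $I$ and write $F=F(s)$. We never encode $F$ itself. Instead we use
\begin{align}
Y^{\alpha\gamma}:=F^{-1}W_I^{\alpha\gamma}\, , \qquad Z:=\sum_{\alpha,\gamma}Y^{\alpha\gamma}(Y^{\alpha\gamma})^\dagger\, , \qquad V:=\id-Z\, ,
\end{align}
which are contractions because $\rho_I\leq P(s)$, and
\begin{align}
K:=\log F^\dagger F\, , \qquad U_t:=\ee^{\ii tK}\, , \qquad S:=F\ee^{-K/2}\, .
\end{align}
Here $U_t$ and $S$ are unitary and $\norm{K}\leq N$. At the end of the recursion we have
\begin{align} \label{eq_output}
P^{\ii t}=SU_tS^\dagger \qquad \text{and} \qquad P^{-1/2}W=SY^{11}\, .
\end{align}
A dot denotes the derivative with respect to $s$. Equation~\eqref{eq_F} gives $\dot F=-\frac12FV$, and therefore
\begin{align} \label{eq_YZ}
\dot Y^{\alpha\gamma}=\tfrac12VY^{\alpha\gamma} \qquad \text{and} \qquad \dot Z=VZ\, .
\end{align}
It is important that these two equations involve neither $U_t$ nor $S$.

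Let $M\geq3$ be an integer, $h:=1/M$ and $\ell:=\lceil\log M\rceil$. Sums over $x$ and $r$ below run over the grid $h\Z$. We write
\begin{align}
V_x:=U_xVU_x^\dagger \qquad \text{and} \qquad \mu(x):=|x|^{1/2}+|x|\, .
\end{align}
The next lemma gives the update rule for $U_t$ and $S$. The two bounds in~\eqref{eq_weights} are the reason for the polynomial running time.

\begin{lemma} \label{lem_step}
Let $t\in h\Z\cap(0,1]$ and $0\leq s\leq s_I-h$. There are Hermitian operators $\Phi_t$, $\Psi_t$ and $\Xi$ such that, up to errors of norm at most $Ch^2(N^4+\ell^2)$,
\begin{align} \label{eq_update}
U_t(s+h)\approx\ee^{-\ii h\Psi_t}\,\ee^{-\ii h\Phi_t}\,U_t(s)\,\ee^{\ii h\Phi_t} \qquad \text{and} \qquad S(s+h)\approx S(s)\,\ee^{\ii h\Xi}\, .
\end{align}
Each of them has the form $\sum_{|x|\leq\ell+1}z_xV_x(s)$, with explicit real coefficients that satisfy
\begin{align} \label{eq_weights}
\sum_x|z_x|\leq C\ell \qquad \text{and} \qquad \sum_x|z_x|\,\mu(x)\leq C\sqrt t\, .
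\end{align}
For $\Xi$, which does not depend on $t$, we read~\eqref{eq_weights} with $t=1$.
\end{lemma}
\begin{proof}
We have $\frac{\di}{\di s}\ee^K=-\frac12(V\ee^K+\ee^KV)$. Choose an eigenbasis of $K$ with eigenvalues $\lambda_j$ and put $\xi=\lambda_j-\lambda_k$. The divided difference formula for derivatives of matrix functions~\cite[Section~V.3]{bhatia}, applied to the logarithm and to the square root, gives
\begin{align} \label{eq_entries}
\dot K_{jk}=-\frac\xi2\coth\Big(\frac\xi2\Big)V_{jk} \qquad \text{and} \qquad (S^\dagger\dot S)_{jk}=-\frac12\tanh\Big(\frac\xi4\Big)V_{jk}\, .
\end{align}
For the second identity we also used $S^\dagger\dot S\,\ee^{K/2}=-\frac12\ee^{K/2}V-\frac{\di}{\di s}\ee^{K/2}$.

Let $\nu(r):=\pi/(2\sinh^2\pi r)$, and note that $\nu(r)\leq Cr^{-2}\ee^{-r}$. Expanding the kernels in exponentials and comparing with the partial fraction expansions of $\coth$ and $\tanh$ shows that
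\begin{align}
\frac\xi2\coth\frac\xi2=1+\int_0^\infty\nu(r)(2-2\cos\xi r)\,\di r \qquad \text{and} \qquad \tanh\frac\xi4=\int_0^\infty\frac{4\sin\xi r}{\sinh2\pi r}\,\di r\, .
\end{align}
Since $(V_r)_{jk}=\ee^{\ii\xi r}V_{jk}$, equation~\eqref{eq_entries} becomes
\begin{align} \label{eq_KS}
\dot K=-V-\int_0^\infty\nu(r)(2V-V_r-V_{-r})\,\di r \qquad \text{and} \qquad \dot S=\ii S\int_0^\infty\frac{V_r-V_{-r}}{\sinh2\pi r}\,\di r\, .
\end{align}
Duhamel's formula gives
\begin{align} \label{eq_duhamel}
\dot U_t=\ii\int_0^tU_x\dot KU_x^\dagger\,\di x\ U_t\, .
\end{align}

The singularities at $r=0$ in~\eqref{eq_KS} are removable, because
\begin{align*}
2V-V_r-V_{-r}&=r^2\int_{-1}^1(1-|x|)\,U_{rx}[K,[K,V]]U_{rx}^\dagger\,\di x\, , \\
V_r-V_{-r}&=\ii r\int_{-1}^1U_{rx}[K,V]U_{rx}^\dagger\,\di x\, .
\end{align*}
These formulas show that both integrands in~\eqref{eq_KS}, and their derivatives in $r$, have norm at most $CN^3\ee^{-r}$. They also give $\norm{\dot K}\leq CN^2$ and $\norm{\dot S}\leq CN$. Differentiating them in $s$, with $\norm{\dot V}\leq1$ and $\norm{\dot U_x}\leq|x|\norm{\dot K}$, shows that $\ddot K$, $\ddot U_t$ and $\ddot S$ have norm at most $CN^4$.

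We now cut off the integrals in~\eqref{eq_KS} at $r=\ell$, and replace them and the integral in~\eqref{eq_duhamel} by Riemann sums. By the bounds above, this changes $\dot U_t$ and $\dot S$ by at most $ChN^3$. For the terms with $r\leq t$ we use the telescoping identity
\begin{align}
\sum_{0\leq x<t}(2V_x-V_{x+r}-V_{x-r})=D_r-U_tD_rU_t^\dagger\, , \qquad \text{where} \quad D_r:=\sum_{0\leq x<r}(V_x-V_{x-r})\, .
\end{align}
Up to errors $ChN^3$ we obtain $\dot U_t\approx-\ii[\Phi_t,U_t]-\ii\Psi_tU_t$ and $\dot S\approx\ii S\,\Xi$, with
\begin{align}
\Phi_t&:=h^2\sum_{0<r\leq t}\nu(r)D_r\, , \qquad\qquad \Xi:=h\sum_{0<r\leq\ell}\frac{V_r-V_{-r}}{\sinh2\pi r}\, , \\
\Psi_t&:=h\sum_{0\leq x<t}\Big(V_x+h\sum_{t<r\leq\ell}\nu(r)(2V_x-V_{x+r}-V_{x-r})\Big)\, .
\end{align}

It remains to check~\eqref{eq_weights}. The operator $D_r$ consists of $2r/h$ terms $\pm V_x$ with $|x|\leq r$. For $\Phi_t$ the two sums in~\eqref{eq_weights} are therefore at most
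\begin{align}
Ch\sum_{0<r\leq t}r^{-1}\leq C\ell \qquad \text{and} \qquad Ch\sum_{0<r\leq t}r^{-1/2}\leq C\sqrt t\, .
\end{align}
In $\Psi_t$ we have $|x\pm r|\leq2r$, so the two sums are at most
\begin{align}
t+Cth\sum_{r>t}r^{-2}\leq C \qquad \text{and} \qquad 2t+Cth\sum_{r>t}r^{-3/2}\leq C\sqrt t\, .
\end{align}
The bounds for $\Xi$ follow in the same way from $1/\sinh2\pi r\leq Cr^{-1}\ee^{-r}$. In particular all three operators have norm at most $C\ell$. Taylor's theorem now gives~\eqref{eq_update}.
\end{proof}

\subsubsection{The program and its cost}
For every interval $I$ of the tree and every $s\in h\Z\cap[0,s_I]$, the program contains the lines
\begin{align} \label{eq_lines}
Y^{\alpha\gamma}(s)\, , \qquad Z(s)\, , \qquad S(s)\, , \qquad U_t(s)\ \text{ for } t\in h\Z\cap(0,1]\, .
\end{align}
For a single site only $s=0$ occurs, and these lines are of type (P1). The program also contains the intermediate results described below. Among them are the exponentials in~\eqref{eq_update}, which we call \emph{step factors}. All lines that are used as factors are contractions. We choose
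\begin{align} \label{eq_params}
\eta=M^{-15/8}\, , \qquad b=1+h\ \text{ for step factors}\, , \qquad b=1+M^{-1/4}\ \text{ for all other factors}\, .
\end{align}
We first compute the costs and then verify that these choices are admissible.

For given $I$ and $s$, let $y$ be the largest cost of $Z$ and the $Y^{\alpha\gamma}$, and define
\begin{align}
w:=\max\Big\{c(S)\, ,\ \max_t\frac{c(U_t)}{\sqrt t}\Big\} \qquad \text{and} \qquad \Gamma:=1+\frac yM+\frac w{M^{3/2}\ell}\, .
\end{align}
For a single site, $\Gamma\leq3$.

\emph{Joining two intervals.} Mark the final values for $I'$ and $I''$ by the corresponding subscripts. By~\eqref{eq_start}, the initial values for $I$ are
\begin{align}
Y^{\alpha\gamma}(0)=d^{-1/2}\sum_\beta Y_{I'}^{\alpha\beta}\,Y_{I''}^{\beta\gamma}\, , \qquad U_t(0)=d^{\ii t}\,U_{t,I'}\,U_{t,I''}\, , \qquad S(0)=S_{I'}S_{I''}\, .
\end{align}
We compute $Z(0)$ from its definition. These instructions are exact, and they give
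\begin{align} \label{eq_join}
\Gamma(0)\leq Cd^3\max\{\Gamma_{I'},\Gamma_{I''}\}\, .
\end{align}

\emph{One time step.} We compute $V$, $VZ$ and $VY^{\alpha\gamma}$ and make an Euler step for~\eqref{eq_YZ}. Its error is at most $Ch^2$, and
\begin{align} \label{eq_y}
y(s+h)\leq(1+Ch)y+C\, .
\end{align}
For $1<x\leq\ell+1$ we compute $U_x=U_1U_{x-1}$, and for negative $x$ we take adjoints. As $(1+M^{-1/4})^{\ell+1}\leq C$, this gives $c(U_x)\leq Cw\mu(x)$ for $x\neq0$. Hence
\begin{align}
c(V_x)\leq C\big(y+w\mu(x)\big) \qquad \text{for } |x|\leq\ell+1\, .
\end{align}
Each step factor $E$ is obtained by one instruction (P2) of the form $E\approx\id\pm\ii h\sum_xz_xV_x$, with error at most $Ch^2\ell^2$. By~\eqref{eq_weights},
\begin{align} \label{eq_E}
c(E)\leq2+Ch\big(y\ell+w\sqrt t\,\big)\, .
\end{align}
We multiply $U_t$ by the three step factors in~\eqref{eq_update}, one after the other. Since they have $b=1+h$,
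\begin{align}
c\big(U_t(s+h)\big)\leq(1+h)^3c(U_t)+C+Ch\big(y\ell+w\sqrt t\,\big)\, .
\end{align}
The same bound with $t=1$ holds for $S$. Dividing by $\sqrt t\geq M^{-1/2}$ we find
\begin{align} \label{eq_w}
w(s+h)\leq(1+Ch)w+CM^{1/2}(1+hy\ell)\, .
\end{align}
Together, \eqref{eq_y} and~\eqref{eq_w} imply
\begin{align} \label{eq_Gamma}
\Gamma(s+h)\leq(1+Ch)\,\Gamma(s)\, .
\end{align}

\emph{The total cost.} A path from a leaf to the root passes through at most $\lceil\log_2n\rceil$ inner nodes, and their times $s_I$ add up to $O(\log n\log d+\log(1/\eps))$. By~\eqref{eq_join} and~\eqref{eq_Gamma} we have throughout
\begin{align}
\Gamma\leq\Lambda:=n^{C\log d}\,\eps^{-C}\, .
\end{align}
This bound does not depend on $M$. Every line, including the products in~\eqref{eq_output}, therefore has cost at most $C\Lambda M^{3/2}\ell^2$. By~\eqref{eq_E} the step factors have cost at most $C\Lambda M^{1/2}\ell$.

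We take $M$ to be a sufficiently large absolute power of $\lceil\Lambda N/\delta\rceil$. Then
\begin{align}
Ch^2(N^4+\ell^2)\leq\eta\, , \qquad \eta\cdot C\Lambda M^{3/2}\ell^2\leq M^{-1/4}\, , \qquad \eta\cdot C\Lambda M^{1/2}\ell\leq h\, .
\end{align}
The first inequality shows that all instructions hold with tolerance $\eta$. The other two show that the numbers in~\eqref{eq_params} satisfy~\eqref{eq_b}. The program has $\poly(n,d,M)$ lines, so Lemma~\ref{lem_program} encodes the operators in~\eqref{eq_output} with error $2M^{-1/4}$ in time $\poly(n,d,q,M)$. Moving a given $t\in[0,1]$ to the nearest positive grid point changes $P^{\ii t}$ by at most $N/M$. The total error is at most $\delta$, which proves the theorem. \qed

\begin{remark}[Choice of the H\"older exponent]
The multipliers in~\eqref{eq_entries} behave like $|\xi|$ and $\mathrm{sign}\,\xi$. They cause logarithmic losses in the operator norm, as in Kato's estimate for the absolute value~\cite{kato}. If we replaced $\sqrt t$ by $1$ or by $t$ in the definition of $w$, the coefficient of $hw$ in~\eqref{eq_w} would contain a factor $\ell$. This factor would compound over the levels. With an exponent strictly between $0$ and $1$ it multiplies only $y$, and $y$ does not depend on $w$.
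\end{remark}

\subsection{Proof of Theorem~\ref{thm_hard}} \label{sec_pfHard}
Each of the $n$ sites consists of a clock qubit and a tape qubit, so that $q=4$. Let $\Sigma$ be the cyclic shift of the tape. After inserting swaps, the gates of $U$ act on neighboring qubits. A gate on the qubits $i$ and $i+1$ is a gate on the qubits $1$ and $2$ conjugated by $\Sigma^{i-1}$. Hence for some $n=\poly(m,g)$ with $n\geq\max\{m,3\}$ we can write
\begin{align}
U\otimes\id=B_n\cdots B_1\, ,
\end{align}
where each $B_t$ is $\Sigma$, $\Sigma^{-1}$, or a unitary on the first two tape qubits. Let $\ket{t}$ be the clock state in which exactly qubit $t$ is set, with $t$ taken modulo $n$. Define
\begin{align}
\Pi:=\sum_{t=1}^n\ket{t}\bra{t}\otimes\id\, , \qquad Q:=\sum_{t=1}^n\ket{t+1}\bra{t}\otimes B_t\, , \qquad W:=\frac{\Pi-Q}{\sqrt{n2^{n+1}}}\, .
\end{align}

We first bound the bond dimension. The operator $\Pi$ has bond dimension $2$. Any operator $\sum_tz_t\ket{t+1}\bra{t}$ has bond dimension at most $4$, namely $3$ for the terms with $t<n$ and $1$ for the last term. The shifts $\Sigma^{\pm1}$ have bond dimension $4$. We expand the other $B_t$ in the $16$ Pauli operators on two qubits, each of which is a product operator. Bond dimensions add under sums and multiply under products, so $W$ has bond dimension at most $2+16\cdot4+2\cdot4\cdot4=98$. Also $\norm{W}_2=1$. By Section~\ref{sec_mpo}, $WW^\dagger$ is the output of a process with $d=98$ that can be computed in polynomial time.

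On the range of $\Pi$, which has dimension $n2^n$, the operator $Q$ is unitary. Each of its eigenvalues $\ee^{\ii\theta}$ gives an eigenvalue $x/(n2^{n+1})$ of $WW^\dagger$, where $x=2-2\cos\theta$. From $\log x=-2\sum_{k\geq1}k^{-1}\cos k\theta$ we obtain the uniformly convergent series
\begin{align}
x\log x=2-3\cos\theta+\sum_{k\geq2}\frac{4\cos k\theta}{k(k^2-1)}\, .
\end{align}
The normalized trace of $Q^k$ vanishes unless $k=jn$, in which case it equals $\tau_j:=2^{-m}\tr U^j$. Therefore
\begin{align} \label{eq_exact}
H(WW^\dagger)=\log(n2^{n+1})-1-\sum_{j\geq1}\frac{\tau_j+\bar\tau_j}{jn(j^2n^2-1)}\, .
\end{align}

To isolate $\tau_1$, let $k=2+\lceil2/\eps\rceil$ and $\zeta=\ee^{2\pi\ii/k}$. Let $H_l$ be the entropy~\eqref{eq_exact} for the circuit $\zeta^lU$. In the average of $\zeta^{-l}H_l$ over $l\in[k]$ only the terms with $j\equiv\pm1$ modulo $k$ remain. Since $(n^2-1)/(j(j^2n^2-1))\leq j^{-3}$,
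\begin{align}
\Big|\tau_1+\frac{n(n^2-1)}k\sum_{l=1}^k\zeta^{-l}H_l\Big|\leq\sum_{j\geq k-1}j^{-3}\leq\frac\eps2\, .
\end{align}
Estimates of the $H_l$ with error $\eps/(2n^3)$ thus determine $\tau_1$ up to $\eps$.

Finally, $d_0=d_n=1$ means that the memory can be taken to start and end in the same pure state. Repeating the channels gives a process with period $n$ whose blocks are independent. Its entropy rate is $H_l/n$. \qed

\subsection{Comparison with existing results} \label{sec_comparison}
We are not aware of an earlier polynomial-time algorithm, classical or quantum, that covers all processes with bounded memory. The closest results are the following.
\begin{enumerate}
\item Diagonalizing a block and using Appendix~\ref{app_rate} gives the entropy rate of a stationary process in classical time $q^{O(\eps^{-1}\log d)}$. Blocks of logarithmic length suffice if the conditional mutual information decays exponentially. Chen, Kato and Brand\~ao~\cite{CKB} prove such decay for certain bistochastic channels and for channels with a forgetful component. It can fail even for short evolutions of product states~\cite{NZH,NL}. Corollaries~\ref{cor_entropy} and~\ref{cor_rate} need no decay, and their running time is uniform over all channels.
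\item General quantum algorithms for the entropy~\cite{GL} and for the pretty good measurement~\cite{GLMQW} have a cost that is polynomial in the dimension or in the inverse of the smallest eigenvalue. Here this is exponential in $n$. Some structure appears to be necessary. Comparing the entropies of arbitrary efficiently preparable states is complete for quantum statistical zero knowledge~\cite{BST}, and without geometric locality the problem remains cryptographically hard for shallow circuits~\cite{GH}.
\item Belief propagation with quantum messages~\cite{renes,PR} gives efficient optimal measurements for suitably structured linear codes on pure-state channels. Proposition~\ref{prop_decode} below allows mixed outputs and memory, at the price of a much larger running time and a factor two in the error probability.
\end{enumerate}

Several ingredients of our proofs have earlier sources. The matrix $L$ in Lemma~\ref{lem_program} is a weighted form of Valiant's linearization of formulas~\cite{valiant}, and we invert it as in~\cite{HHL,GSLW}. The principle that nested subroutines should be charged according to their weights, with errors reduced only once, is developed by Belovs, Jeffery and Yolcu~\cite{BJY}. The first equation in~\eqref{eq_entries} is the inverse of the quantum belief propagation equation of Hastings~\cite{hastings}. The proof of Theorem~\ref{thm_hard} uses a cyclic clock as in~\cite{HHL}, and other spectral sums are known to be hard for DQC1~\cite{CM}. What is new there is that a constant bond dimension suffices. The slow decay in~\eqref{eq_exact} comes from the singularity of $x\log x$ at zero, as it does in~\cite{NL}.

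\section{Examples} \label{sec_examples}
We describe three settings to which the results apply, beginning with classical outputs.

\subsection{The commutative case}
Let $\cM_i=\sum_y\ket{y}\bra{y}\otimes\cM_{i,y}$ with completely positive maps $\cM_{i,y}$. Then $\rho_n$ is diagonal with entries
\begin{align}
\Pr[y_1,\dots,y_n]=\tr\,(\cM_{n,y_n}\circ\dots\circ\cM_{1,y_1})(\omega)\, .
\end{align}
A classical computer can sample the outputs one by one and evaluate this probability by multiplying $d^2\times d^2$ matrices. Averaging its negative logarithm estimates $H(\rho_n)$ in time $\poly(n,d,q,1/\eps)$, even if the memory is quantum. The hardness in Theorem~\ref{thm_hard} is thus due to the noncommuting outputs.

\subsection{Entanglement in matrix product states}
Consider a pure matrix product state and an arbitrary subset of its sites. Treat the physical indices in the subset as row indices and the others as column indices. This gives an MPO $W$ with the same bond dimension, and $WW^\dagger$ is the reduced state. For bounded bond dimension, Corollary~\ref{cor_entropy} therefore gives the entanglement entropy of every subset in quantum polynomial time.

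For intervals this entropy is easy to compute classically. For the set of odd sites it is hard for DQC1. To see this, split each site in the proof of Theorem~\ref{thm_hard} into $A_i$ and $E_i$, which increases the bond dimension by at most a factor $4$.

\subsection{Decoding a hidden sequence}
Suppose that each output consists of a classical symbol $X_i$ and a quantum system $A_i$, of joint dimension $q$. We want to guess the whole string $X_1\dots X_n$ from $A_1\dots A_n$. An example is a uniformly random codeword of a linear code whose trellis has at most $d$ states per layer, sent through a memoryless channel with arbitrary quantum outputs. Let $p_{\mathrm{opt}}$ be the optimal success probability.

\begin{proposition} \label{prop_decode}
In time $n^{O(\log d)}\poly(q,1/\eps)$ one can construct a quantum circuit that guesses $X_1\dots X_n$ with probability at least $p_{\mathrm{opt}}^2-\eps$.
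\end{proposition}
\begin{proof}
Construct $W$ as in Section~\ref{sec_mpo}, counting $X_i$ as a part of $E_i$. Let $\rho=WW^\dagger$ and $J=\rho^{-1/2}W$, with the inverse taken on the support. Applying $J^\dagger$ and reading the registers $X_i$ is the pretty good measurement. It succeeds with probability at least $p_{\mathrm{opt}}^2$~\cite{BK}.

The contraction $\tilde J=P^{-1/2}W$ satisfies $\tilde J^\dagger P^{1/2}=W^\dagger=J^\dagger\rho^{1/2}$. The Powers--St{\o}rmer inequality~\cite{PS} then gives
\begin{align}
\norm{(\tilde J-J)^\dagger\rho^{1/2}}_2\leq\norm{P^{1/2}-\rho^{1/2}}_2\leq\norm{P-\rho}_1^{1/2}\leq\sqrt\eps\, .
\end{align}
Theorem~\ref{thm_main} and (B3) provide a $(1,O(\eps))$-encoding of $\tilde J^\dagger$. Apply it to a purification of $\rho$. The component in which the ancillas are zero is within $O(\sqrt\eps)$ of the unit vector produced by $J^\dagger$. The success probability therefore drops by at most $O(\sqrt\eps)$, and it remains to rescale $\eps$.
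\end{proof}

\section{Connections with Lyapunov exponents} \label{sec_connections}
Let matrices $L_y$ be drawn independently from a distribution $\pi$ on a finite set, and let $\rho$ be the diagonal operator with entries $\norm{L_{y_n}\cdots L_{y_1}}_2^2$. The identity behind~\cite[Section~5.1]{SFR} states that $\frac1{2n}\tr\pi^{\otimes n}\log\rho$ converges to the maximal Lyapunov exponent. Entropy rates and Lyapunov exponents are thus both limits of expressions $\frac1n\tr\sigma\log\rho$, up to constant factors.

A classical computation of such an expression divides the running product by its norm and adds the logarithm of that norm to a counter. In Section~\ref{sec_pfMain} the normalizing factor is the operator $F$. The normalized product is $Y$, and the counter is the group $U_t$. For $\sigma=\rho$ this determines $\tr\sigma\log\rho$ up to $\eps$. For a general state $\sigma$, Theorem~\ref{thm_main} gives only the one-sided bound $\tr\sigma\log\rho\leq\tr\sigma\log P$.

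Three questions remain. The first is under which conditions this bound is accurate for $\sigma\neq\rho$. The second is whether the running time can be made polynomial in $d$, as it is for classical outputs. The third is where exactly, between DQC1 and quantum polynomial time, the entropy problem with bounded memory lies.

\appendix
\section*{Appendix}
\section{The entropy rate exists for periodic processes} \label{app_rate}
Let $a_k:=H(\rho_{kp})$. By periodicity, $a_k+a_l-a_{k+l}$ is the mutual information between the first $kp$ outputs and the following $lp$ outputs. The latter are obtained from the memory by a channel, so data processing gives
\begin{align}
0\leq a_k+a_l-a_{k+l}\leq2\log d\, .
\end{align}
Thus $a_k$ is subadditive and $a_k-2\log d$ is superadditive. By Fekete's lemma $a_k/k$ converges, and the limit lies between $(a_k-2\log d)/k$ and $a_k/k$ for every $k$. Adding fewer than $p$ outputs changes the entropy by at most $p\log q$, so the limit in~\eqref{eq_rate} exists. For every multiple $n$ of $p$ we obtain
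\begin{align}
0\leq\frac1nH(\rho_n)-\bar H\leq\frac{2\log d}n\, .
\end{align}

\end{document}
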